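\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\DeclarePairedDelimiter\angles{\langle}{\rangle}
\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}

\theoremstyle{plain}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}[definition]{Remark}
\newtheorem{theorem}[definition]{Theorem}

\title{A Short Proof of Stability Guarantees\\ for Multiplicative Smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An explanation that selects a few input features is hard to trust if revealing one more feature can overturn the prediction.
Xue, Alur, and Wong certify against this failure with Multiplicative Smoothing (MuS), which averages a classifier over random masks.
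In this work, we give a simpler proof of their Lipschitz and stability theorems.
A bounded function of a binary mask is Lipschitz before any smoothing, and random masking scales distances by exactly the keep probability on average.
Both theorems follow from the resulting one-line inequality, with the original constants and with arbitrary dependence among the noise coordinates.
\end{abstract}

\section{Introduction}

Predictions of large models are often explained by pointing to the input features that matter most.
Such a \emph{feature attribution} can be tested by hiding all other features and running the model again.
If a few patches of an image are said to explain its label, then the label should survive when another patch is uncovered.
Xue, Alur, and Wong~\cite{xue} call this property \emph{stability}.

Their method for guaranteeing it, Multiplicative Smoothing (MuS), averages a base classifier \(h\) over a random binary mask \(s\) that keeps each feature with probability \(\lambda\).
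They prove that the smoothed scores are \(\lambda\)-Lipschitz in the selection of features.
Their main result is that a confidence gap of \(\gamma\) therefore certifies a stability radius of \(\gamma/(2\lambda)\).

The existing proof is elementary, and has the same form as an argument of Levine and Feizi~\cite{dssn}.
It treats \(h\) as having no regularity, and so studies the event that two noisy inputs differ: it bounds the probability of that event and then conditions on it.

In this paper, we show that this analysis can be skipped, because \(h\) already has the regularity required.
Distinct binary masks are at least \(1\) apart, so every \([0,1]\)-valued function of a mask is \(1\)-Lipschitz.
For a single score \(h\), an input \(x\), and masks \(\alpha, \beta\), the whole proof of the Lipschitz theorem is then
\begin{align*}
    \E\big[h(x \odot \beta \odot s) - h(x \odot \alpha \odot s)\big]
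    \leq \E \sum_{i} s_i \abs{\alpha_i - \beta_i}
    = \lambda \norm{\alpha - \beta}_1 .
\end{align*}
That a random contraction shrinks Lipschitz constants is a classical principle for Markov chains~\cite{ollivier}, and we claim only its use here.
Our contributions are the following:

\begin{itemize}
    \item We derive the Lipschitz theorem and the stability theorem of MuS from one inequality, each by a single substitution.
    The only facts needed about expectation are linearity and monotonicity.

    \item We make explicit two conventions, on ties and on consistency, that the statement in~\cite{xue} leaves implicit, and we show by example that it is false without them.

    \item We observe that the same line proves more: MuS multiplies whatever Lipschitz constant the base classifier has in the mask by \(\lambda\).
\end{itemize}

\section{Overview}

We recall from~\cite{xue} the setting in Section~\ref{sec:models} and the properties to be certified in Section~\ref{sec:properties}.

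\subsection{Smoothed Explainable Models}
\label{sec:models}

Inputs lie in \(\mathcal{X} = \mathbb{R}^n\), a \emph{mask} is an element of \(\{0,1\}^n\), and \(\odot\) multiplies coordinate by coordinate.
An \emph{explainable model} \(\angles{f, \varphi}\) consists of a classifier \(f : \mathcal{X} \to [0,1]^m\), where \(m \geq 2\), and an explanation method \(\varphi : \mathcal{X} \to \{0,1\}^n\).
A \emph{top class} of a score vector is an index of a largest coordinate.
We write \(p \cong q\) when the score vectors \(p\) and \(q\) share a top class.

Throughout, \(s\) is a random mask with \(\Pr[s_i = 1] = \lambda\) for every \(i\).
Its joint distribution is otherwise arbitrary.
Given a base function \(h\) on \(\mathcal{X}\), scalar- or vector-valued, MuS sets
\begin{align} \label{eq:mus}
    g(x, \alpha) = \E\, h(x \odot \alpha \odot s),
    \qquad f(x) = g(x, \one),
\end{align}
so that \(f(x \odot \alpha) = g(x, \alpha)\).
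If \(\lambda = 0\), then \(g\) is constant and stability holds at every radius, so we take \(0 < \lambda \leq 1\).

\subsection{Stability Properties}
\label{sec:properties}

The properties below compare the prediction on the explanation with predictions on larger selections.
We write \(\alpha \succeq \beta\) when \(\alpha_i \geq \beta_i\) for every \(i\).

\begin{definition}[\cite{xue}] \label{def:stability}
At an input \(x\), and for \(r \geq 0\), the model \(\angles{f, \varphi}\) is called:
\begin{itemize}
    \item consistent if \(f(x) \cong f(x \odot \varphi(x))\);
    \item incrementally stable with radius \(r\) if every mask \(\alpha \succeq \varphi(x)\) with \(\norm{\alpha - \varphi(x)}_1 \leq r\) satisfies \(f(x \odot \alpha) \cong f(x \odot \varphi(x))\);
    \item decrementally stable with radius \(r\) if every mask \(\alpha \succeq \varphi(x)\) with \(\norm{\alpha - \one}_1 \leq r\) satisfies \(f(x \odot \alpha) \cong f(x \odot \varphi(x))\).
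\end{itemize}
\end{definition}

\begin{remark}[Sketch of the argument]
The lead of one class over another lies in \([-1,1]\), so it is \(2\)-Lipschitz in the mask.
After smoothing it is \(2\lambda\)-Lipschitz.
A lead of at least \(\gamma\) thus stays nonnegative up to distance \(\gamma/(2\lambda)\).
\end{remark}

\section{Multiplicative Smoothing as a Contraction}

We describe what the proof removes in Section~\ref{sec:technical} and state the theorems in Section~\ref{sec:certifying}.
Their complete proofs are in Appendix~\ref{sec:proofs}.

\subsection{Technical Overview of the Proof}
\label{sec:technical}

As in~\cite{xue,dssn}, we apply the same noise \(s\) to two masks \(\alpha\) and \(\beta\).
From there, the proof in~\cite[Appendix~A.1]{xue} has four steps.
\textbf{(Step 1)} Find the probability that \(\alpha \odot s\) and \(\beta \odot s\) differ in a given coordinate.
\textbf{(Step 2)} Take a union bound to control the probability that they differ anywhere.
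\textbf{(Step 3)} Split the change in score over this event and its complement, and bound each conditional expectation.
\textbf{(Step 4)} Apply the resulting Lipschitz theorem to the winner and the runner-up, and compare the two.

We instead measure \emph{how far apart} the noisy masks are.
The probability that they differ depends on the joint law of \(s\), which is why it has to be estimated.
Their distance \(\sum_i s_i \abs{\alpha_i - \beta_i}\) is linear in \(s\), so its mean is determined by the marginals.
This also explains why independence plays no role.

Steps 1--3 thereby reduce to averaging one deterministic inequality, with no events or conditional expectations.
The two routes rest on the same fact, that a positive integer is at least \(1\).
The earlier one uses it inside the union bound, while we apply it to the base classifier before any noise is drawn.
Step 4 merges into the same calculation when we apply it to a difference of scores, which handles every competing class at once.

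\subsection{Certifying Stability with One Inequality}
\label{sec:certifying}

We begin with the Lipschitz theorem, although the stability theorem will not depend on it.

\begin{theorem}[MuS; {\cite[Theorem~3.2]{xue}}] \label{thm:mus}
Let \(h : \mathcal{X} \to [0,1]\) be arbitrary and define \(g\) by~\eqref{eq:mus}.
For every \(x \in \mathcal{X}\) and all masks \(\alpha, \beta\),
\begin{align*}
    \abs{g(x, \alpha) - g(x, \beta)} \leq \lambda \norm{\alpha - \beta}_1 .
\end{align*}
\end{theorem}

For vector-valued \(h\), let \(g_A \geq g_B\) denote the two largest coordinates of \(g\), counted with multiplicity.

\begin{theorem}[Stability; {\cite[Theorem~3.3]{xue}}] \label{thm:stability}
Let \(h : \mathcal{X} \to [0,1]^m\), \(\varphi\), and \(x\) be arbitrary, define \(g\) and \(f\) by~\eqref{eq:mus}, and for each mask \(\beta\) put
\begin{align*}
    r(\beta) = \frac{g_A(x, \beta) - g_B(x, \beta)}{2\lambda}.
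\end{align*}
A top class of \(g(x, \beta)\) is a top class of \(g(x, \alpha)\) for every mask \(\alpha\) with \(\norm{\alpha - \beta}_1 \leq r(\beta)\), and is the only one if this inequality is strict.
In particular, at \(x\) the model \(\angles{f, \varphi}\) is:
\begin{enumerate}
    \item[(i)] incrementally stable with radius \(r_{\mathrm{inc}} = r(\varphi(x))\);
    \item[(ii)] decrementally stable with radius \(r_{\mathrm{dec}} = r(\one)\), provided that it is consistent.
\end{enumerate}
\end{theorem}

The statement in~\cite{xue} mentions neither consistency nor ties, but no strength is lost by spelling them out.
Taking \(\alpha = \one\) in Definition~\ref{def:stability} shows that an inconsistent model is not decrementally stable with any radius.
This implication is noted in~\cite{xue}, whose experiments check consistency alongside the radius.
If ties are broken by a fixed rule, then the uniqueness clause gives the guarantees at every distance below the radius, and no rule can always give them at the radius itself.
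Appendix~\ref{sec:conventions} has examples of both failures.

\section{Related Works}

The definitions and both theorems are due to Xue, Alur, and Wong~\cite{xue}.
Steps 1--3 appear earlier, for splitting noise, in the work of Levine and Feizi~\cite[Theorem~2]{dssn}, who point out that only the marginals of the noise matter; see~\cite{fractional} for an extension to other metrics.
Randomized ablation~\cite{ablation} also splits on whether a changed feature is retained.
It computes that probability exactly for one noise distribution, and so obtains a sharper bound for that distribution than the marginals alone provide.
For disjoint feature sets and hard votes, a half-gap certificate follows by counting votes~\cite{fpa}.
For independent noise, Jin et al.~\cite{jin} show that MuS scales the degree-\(d\) coefficients in the monotone basis by \(\lambda^d\), and use this to study a probabilistic relaxation of stability.
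Our inequality is an instance of the easy direction of the equivalence between contraction in transportation distance and contraction of Lipschitz constants, which is stated by Ollivier~\cite{ollivier} and goes back to ideas of Dobrushin.
Certifying a prediction through Lipschitz bounds on score differences is also standard~\cite{hein}.
We are not aware of an earlier proof of the MuS theorems by contraction of distances.

\section{Conclusion}

We give a short proof of the stability guarantees of Multiplicative Smoothing.
Boundedness makes every classifier Lipschitz on binary masks, and smoothing multiplies the constant by \(\lambda\).
Applied to one score, this is the Lipschitz theorem; applied to a difference of scores, it is the stability theorem.

\appendix

\section{Proofs and Further Discussion}

Appendix~\ref{sec:proofs} contains the entire argument and uses no cited result.
The remaining subsections are commentary on it.

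\subsection{Proofs of the Main Theorems}
\label{sec:proofs}

Let \(u : \{0,1\}^n \to \mathbb{R}\) take values in an interval of length \(c\).
Then \(u(z) - u(z') \leq c \norm{z - z'}_1\) for all masks \(z, z'\): both sides vanish if \(z = z'\), and otherwise the right side is at least \(c\).
Put \(z = \beta \odot s\) and \(z' = \alpha \odot s\), and average using \(\E s_i = \lambda\):
\begin{align} \label{eq:key}
    \E\, u(\beta \odot s) - \E\, u(\alpha \odot s)
    \leq c \E \sum_{i=1}^{n} s_i \abs{\alpha_i - \beta_i}
    = c \lambda \norm{\alpha - \beta}_1 .
\end{align}

\begin{proof}[Proof of Theorem~\ref{thm:mus}]
Use~\eqref{eq:key} with \(u(z) = h(x \odot z)\) and \(c = 1\), for both orders of \(\alpha, \beta\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stability}]
Let \(a\) be a top class of \(g(x, \beta)\) and let \(k \neq a\).
With \(u(z) = h_a(x \odot z) - h_k(x \odot z)\) and \(c = 2\), inequality~\eqref{eq:key} gives
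\begin{align*}
    g_a(x, \alpha) - g_k(x, \alpha)
    \geq g_a(x, \beta) - g_k(x, \beta) - 2\lambda \norm{\alpha - \beta}_1
    \geq 2\lambda \big( r(\beta) - \norm{\alpha - \beta}_1 \big),
\end{align*}
which is the first claim.
Since \(f(x \odot \alpha) = g(x, \alpha)\), part (i) is the case \(\beta = \varphi(x)\).
Part (ii) is the case \(\beta = \one\), with \(a\) a top class shared by \(f(x)\) and \(f(x \odot \varphi(x))\).
\end{proof}

\subsection{Necessity of the Conventions}
\label{sec:conventions}

\paragraph{Consistency}
Take \(n = 1\), \(\lambda = 1\), \(x = 1\), and \(\varphi(x) = 0\), with \(h(0) = (1,0)\) and \(h(1) = (0,1)\).
Then \(f = h\) and \(r_{\mathrm{dec}} = 1/2\), yet decremental stability fails at \(\alpha = 1\).
So the proviso in part (ii) cannot be dropped.

\paragraph{Ties}
Take \(n = 2\), \(x = \one\), and \(\varphi(x) = \zero\), and let \(s\) be uniform on \(\{\zero, \one\}\), so that \(\lambda = 1/2\).
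Let \(h(z) = (1,0)\) if \(z_1 = z_2\), and \(h(z) = (0,1)\) otherwise.
Then \(g(x, \zero) = g(x, \one) = (1,0)\), so the model is consistent and \(r_{\mathrm{inc}} = r_{\mathrm{dec}} = 1\).
The mask \(\alpha = (1,0)\) is at distance \(1\) from both \(\zero\) and \(\one\), and \(g(x, \alpha) = (1/2, 1/2)\).
Exchanging the two outputs of \(h\) changes the certified class but leaves this tied vector unchanged.
Hence any rule that assigns a single class to each score vector fails at the radius for one of the two classifiers.

\subsection{Some Immediate Extensions}

\paragraph{Smoother Base Classifiers}
Inequality~\eqref{eq:key} uses only that \(u\) is \(c\)-Lipschitz.
If each map \(z \mapsto h_k(x \odot z)\) is \(L\)-Lipschitz on masks for some \(L > 0\), we may take \(c = L\) and \(c = 2L\) in the two proofs.
The smoothed scores are then \(\lambda L\)-Lipschitz, and both radii are divided by \(L\).
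The theorems of~\cite{xue} are the case \(L = 1\), which is always available.

\paragraph{Grouped Features}
The input enters the proofs only through the function \(z \mapsto h(x \odot z)\).
They therefore apply unchanged when each mask coordinate controls a block of features, such as an image patch, as in~\cite[Appendix~A.2]{xue}.

\end{document}
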